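\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\usepackage{times,amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Consensus Error of Passive Agents under Rate-bounded Actuator Attacks with Fast Event-triggered Authentication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the smallest worst-case asymptotic disagreement between neighboring linear passive agents under False Data Injection (FDI) at the actuators, when noise-free measurements are authenticated at events at least $\tau$ apart. The $N$ agents are minimal, have input matrices of full column rank, and interact over a strongly connected digraph. The attack on agent $i$ has amplitude at most $\bar u_i$ and rate at most $L_i$. For $(N+3)L_i\tau\le\bar u_i$, we obtain (i) a lower bound for all deterministic causal triggers, packets and controllers, and (ii) a distributed scheme that attains it exactly. For identical agents and rate bounds, with one authenticator per agent, the optimum is $\frac12L\|CB\|\tau^2[1+(1-1/\chi_c)^2]+O(\tau^3)$, where $\chi_c$ is the circular chromatic number of the network. The optimal scheme keeps all signals bounded if no agent has a zero on the imaginary axis. With such zeros and small $\tau$, a second scheme keeps them bounded, is within a factor of two of the optimum, and is exactly optimal when the agents share one event sequence.
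\end{abstract}

\section{Introduction}\label{Intro}
Message authentication protects the sensor channels of a Cyber-Physical System (CPS) against FDI attacks, but its cost often limits it to intermittent use \cite{khazraei}. An adversary at the actuators is under no such limit, and acts unseen between two authenticated measurements. The minimum inter-event time (MIET) of the authenticators should therefore restrict how closely a network of agents can agree. Our aim is to find this restriction exactly.

For attack mitigation, the closest work is that of Purohit and Jain \cite{source}, whose setting we adopt. Their main result \cite[Theorem~4]{source} states that an event-triggered observer and a switching controller bring linear passive agents to practical output consensus. For balanced graphs, the error is given as $\sqrt{\bar\omega/K}$, where $K$ is the coupling gain and $\bar\omega$ bounds a product of closed-loop signals. The result assumes an accurate state estimate when the attack starts, and compensates only the attacks that a passivity test detects. A later paper \cite{auxiliary} obtains practical consensus with a positive MIET through an auxiliary layer. Neither paper bounds the achievable error from below. Adaptive designs \cite{meng,nemat} instead use continuous measurements. In particular, \cite{nemat} compensates actuator attacks asymptotically for agents with asymptotically stable zero dynamics.

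Limits imposed by sampling have been studied in other settings. For a single periodically sampled plant with a smooth disturbance, sliding-mode control gives an accuracy quadratic in the period \cite{su}. Event-triggered and periodic control are compared in terms of the $\ell_2$ gain of one loop in \cite{antunes}, and of the mean-square disagreement of noisy integrators in \cite{meister}. Staggering the sampling instants is known to help in sensor fusion \cite{niu}. Unlike these works, we find the minimax disagreement of a network, over all triggers with a given MIET and all controllers.

\emph{Main Contributions:} We keep the agent and network assumptions of \cite{source}, and bound the amplitude and the rate of the attack on agent $i$ by $\bar u_i$ and $L_i$. We replace the bound of \cite{source} by an explicit number $\epsilon^\star(\tau)=\Theta(\tau^2)$, where $\tau$ is the MIET. It is guaranteed for every $\tau>0$ and every admissible attack, without a balanced graph or an accurate initial estimate. If $(N+3)L_i\tau\le\bar u_i$ for all $i$, no deterministic scheme with one authenticator per agent guarantees less (Theorem~\ref{main}). We also find the optimum $\epsilon^c(\tau)\in(\epsilon^\star,2\epsilon^\star]$ for a common event sequence, which is the architecture analyzed in \cite{source}. All signals stay bounded in the absence of zeros on the imaginary axis. With such zeros, we prove boundedness only at the level $\epsilon^c$ and for small $\tau$. Our authenticators send processed measurements. Plain output samples with exact time stamps approach the same optima, provided that the initial state is known for any agent with a nonzero imaginary zero (Corollary~\ref{plain}).

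\emph{Paper Organization:} The models, the design and the problem are set out in Section~\ref{Model}. The lower bounds are proved in Section~\ref{Lower}. Section~\ref{Upper} analyzes the design and ends with the main theorem and its consequences. Section~\ref{Ex} evaluates the optimum in examples, and Section~\ref{Concl} lists what remains open.

\subsection{Notations}
We use $\|\cdot\|$ for the Euclidean norm and its induced norm. Let $(s)_+=\max\{s,0\}$ and $\sgn(w)=w/\|w\|$, with $\sgn(0)=0$. The representative of $s$ modulo $\tau$ in $(0,\tau]$ is $\langle s\rangle$, so that $\langle0\rangle=\tau$. For a digraph with edge set $\mathbb E$, we write $i\sim j$ if $(i,j)\in\mathbb E$ or $(j,i)\in\mathbb E$. This defines the underlying undirected graph. A maximum over $i\sim j$ includes both orders of each pair.

\subsection{Preliminaries}
\begin{definition}[Circular Chromatic Number \cite{vince,zhu}]\label{circ}
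For a graph with at least one edge, $1/\chi_c$ is the largest $\delta$ for which the nodes can be placed on a circle of circumference one with adjacent nodes at distance at least $\delta$.
\end{definition}
The ordinary chromatic number is $\lceil\chi_c\rceil$ \cite{vince}.

A minimal system $\dot x=Ax+Bu$, $y=Cx$ is passive if and only if some $P\succ0$ satisfies $A^TP+PA\preceq0$ and $PB=C^T$ \cite{willems}. We always use coordinates in which $P=I$. The following normal form is standard.

\begin{lem}[Zero Dynamics]\label{normal}
For a minimal passive system with $B$ of full column rank, $\Gamma:=CB\succ0$. There are matrices $Q$, $E$ and $\Pi$ with $\Pi\Pi^T=I$, $\Pi B=0$, $Q+Q^T\preceq0$ and
\begin{equation}\label{nf}
I=\Pi^T\Pi+B\Gamma^{-1}C,\qquad \Pi A=Q\Pi+EC.
\end{equation}
Moreover, $Q=\mathrm{diag}\{Q_0,Q_-\}$, with $Q_0$ skew-symmetric and $Q_-$ Hurwitz. If $\Pi_0$ and $E_0$ denote the rows of $\Pi$ and $E$ that belong to $Q_0$, then $(Q_0,E_0^T)$ is observable. Either block may be absent.
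\end{lem}
\begin{proof}
We have $\Gamma=B^TB\succ0$. Let the rows of $\Pi$ be an orthonormal basis of $\ker C$, and set $Q=\Pi A\Pi^T$ and $E=\Pi AB\Gamma^{-1}$. This gives \eqref{nf} and $Q+Q^T\preceq0$. If $Qw=\lambda w$ with $\operatorname{Re}\lambda=0$, then $w^*(Q+Q^T)w=0$, so $Q^Tw=-Qw$. The span of these eigenvectors is thus invariant under $Q$ and $Q^T$. The matrix $Q$ is skew on it and Hurwitz on its orthogonal complement, and we choose the basis accordingly. If $w^*Q=\lambda w^*$ and $w^*E=0$, then $w^*\Pi A=\lambda w^*\Pi$ and $w^*\Pi B=0$, so $w=0$. Hence $(Q_0,E_0)$ is controllable, and $Q_0^T=-Q_0$ gives the last claim.
\end{proof}

Thus $\zeta=\Pi x$ obeys $\dot\zeta=Q\zeta+Ey$. The eigenvalues of $Q$ are the zeros of the system.

\section{System Modeling and Problem Description}\label{Model}
\subsection{The Agent and Attack Models}
\subsubsection{Agent Model}
There are $N\ge2$ passive agents
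\begin{equation}\label{agent}
\dot x_i=A_ix_i+B_i(u_i+u_i^a),\qquad y_i=C_ix_i,
\end{equation}
with state $x_i\in\mathbb R^{m_i}$. The control $u_i$, the attack $u_i^a$ and the output $y_i$ lie in $\mathbb R^p$. Symbols without an index denote stacked vectors, unless one agent is being discussed. As in \cite{source}, measurements are noise-free, controllers may exchange signals with their neighbors continuously, and:
\begin{enumerate}
\item[\textbf{(A1)}] Every triple $(A_i,B_i,C_i)$ is minimal.
\item[\textbf{(A2)}] Every $B_i$ has rank $p$.
\item[\textbf{(A3)}] The digraph is fixed and strongly connected, with weights $w_{ij}>0$ for $(j,i)\in\mathbb E$ and $w_{ij}=0$ otherwise.
\end{enumerate}

\subsubsection{FDI Attack Model}
An attack is \emph{admissible} if it meets the following condition, in which $\bar u_i,L_i>0$ are given.
\begin{assumption}\label{att}
Each $u_i^a$ is Lipschitz with constant $L_i$, and $\|u_i^a(t)\|\le\bar u_i$ for all $t\ge0$.
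\end{assumption}
This is the agent-wise form of \cite[Assumption~1]{source}, which bounds the stacked attack and its derivative. The attacks used in our lower bounds are smooth.

\subsection{Event-based Authentication, Observer and Controller}
\subsubsection{The Authenticators}
At an event, an authenticator releases a packet of arbitrary content. The \emph{log} is the list of the times, senders and packets of all events.

\begin{definition}\label{scheme}
An \emph{individual scheme} has one authenticator per agent. Whether authenticator $i$ fires at time $t$, and what it sends, are functions of $t$, $x(0)$, the attack $u_i^a$ on $[0,t]$, and the log on $[0,t)$. A \emph{common scheme} has a single authenticator, which may use all of $u^a$ on $[0,t]$. In both cases, $u(t)$ is a function of $t$, $x(0)$ and the log on $[0,t]$. The scheme has \emph{MIET $\tau$} if, for every $x(0)$ and every admissible attack, it has an execution on $[0,\infty)$ with locally integrable $u$ in which the events of each authenticator are at least $\tau$ apart.
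\end{definition}

If two attacks agree on $[0,t]$, so do their logs, because there can be no first instant at which the logs differ. The execution is therefore unique and causal.

Definition~\ref{scheme} favors the defender. It allows every trigger based on the past of $x_i$, $y_i$ and the controller states. It also allows centralized controllers that draw conclusions from event times and from silence. The design of \cite{source} is a common scheme whenever it is well posed with MIET $\tau$. Our own design uses less. Authenticator $i$ reads only $y_i$, and fires at
\begin{equation}\label{times}
t_k=\theta_i+k\tau,\qquad k=1,2,\ldots,
\end{equation}
where the phase $\theta_i\in[0,\tau)$ is to be chosen.

\subsubsection{The Observer}
Consider one agent and drop its index. From any $\hat\zeta(0)$, let
\begin{equation}\label{obs}
\begin{gathered}
\dot{\hat\zeta}=Q\hat\zeta+Ey+\nu,\qquad \hat x=\Pi^T\hat\zeta+B\Gamma^{-1}y,\\
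\hat u^a=\Gamma^{-1}(\dot y-CA\hat x)-u,
\end{gathered}
\end{equation}
where $\dot y$ and $u$ are taken as left limits at jumps of $u$.

We call the agent \emph{regular} if it has no nonzero imaginary zero, or if its initial state is known and $\hat\zeta(0)=\zeta(0)$. The second alternative corresponds to \cite[Assumption~2]{source}. For a regular agent we set $\nu=0$. Its packet consists of the $m+p$ numbers $(y,\dot y,\hat\zeta)$ at $t_k$.

For any other agent, the packet is the record of $y$ since the preceding event (or since time zero), and the controller runs \eqref{obs} itself, with a dead zone as in adaptive control \cite{peterson}. Let $D=\Gamma^{-1}CA\Pi^T$, and let $(\hat\zeta^\circ,\hat u^{a\circ})$ be a copy of \eqref{obs} with $\nu=0$. We set
\begin{equation}\label{dead}
g=\tfrac{d}{dt}\hat u^{a\circ}+DQ(\hat\zeta^\circ-\hat\zeta),\quad \nu=(DQ)^T(g-f),
\end{equation}
where $f$ is the projection of $g$ onto the ball of radius $L$ about the origin. The equation for $\hat\zeta$ is then globally Lipschitz.

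In both cases the controller knows $\hat x(t_k)$ and $\hat u^a(t_k)$ at time $t_k$. The next proposition, proved in Section~\ref{Upper}, says that the estimates behave asymptotically like an agent under an attack of rate $L$.

\begin{prop}\label{obsprop}
The errors $x-\hat x$ and $u^a-\hat u^a$ are bounded, $C\hat x=y$, and almost everywhere
\begin{equation}\label{hat}
\dot{\hat x}=A\hat x+B(u+\hat u^a)+\Pi^T\nu,\qquad \tfrac{d}{dt}\hat u^a=f+\nu',
\end{equation}
where $\|f\|\le L$, and $\nu,\nu'$ are square integrable on $[0,\infty)$.
\end{prop}

\subsubsection{The Controller}
As in \cite{wieland,nemat}, we separate the generation of a reference from its tracking. The controllers run an attack-free copy of the network,
\begin{equation}\label{ref}
\dot z_i=A_iz_i+B_iu_i^n,\quad u_i^n=-K\sum_jw_{ij}(C_iz_i-C_jz_j),
\end{equation}
with any $K>0$ and any $z(0)$. Then $z$ is bounded and $C_iz_i-C_jz_j\to0$ \cite{chopra}. Indeed, if $\pi$ is a positive left null vector of the Laplacian, passivity gives
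\[
\frac{d}{dt}\sum_i\pi_i\|z_i\|^2\le-K\sum_{i,j}\pi_iw_{ij}\|C_iz_i-C_jz_j\|^2,
\]
and Barbalat's lemma applies.

For one agent, put $\xi=\hat x-z$ and $e=C\xi=y-Cz$. At $t_k$, the controller selects a continuous, piecewise smooth \emph{recovery path} $v_k:[0,\tau]\to\mathbb R^p$ with $v_k(0)=e(t_k)$ and $v_k(\tau)=0$. It applies $u=u^n$ before $t_1$. On $[t_k,t_{k+1})$, it applies
\begin{equation}\label{ctrl}
\begin{gathered}
u=u^n-\hat u^a(t_k)+u^r,\\
u^r=\Gamma^{-1}\big(\dot v_k(t-t_k)-CA\bar\xi\big),\\
\dot{\bar\xi}=A\bar\xi+Bu^r,\qquad\bar\xi(t_k)=\xi(t_k).
\end{gathered}
\end{equation}
The prediction $\bar\xi$ thus satisfies $C\bar\xi(t_k+s)=v_k(s)$.

\subsection{The Problem}
The consensus error guaranteed by a scheme is
\begin{equation}\label{J}
J=\sup_{x(0),\,u^a}\ \limsup_{t\to\infty}\ \max_{i\sim j}\|y_i(t)-y_j(t)\|,
\end{equation}
where $u^a$ ranges over the admissible attacks. Passivity and (A1)--(A3) are assumed from now on. For a given MIET $\tau$, we solve three problems:
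\begin{itemize}
\item[\textbf{(P1)}] Bound $J$ from below for every scheme.
\item[\textbf{(P2)}] Choose phases and recovery paths that attain the bound.
\item[\textbf{(P3)}] Keep all signals bounded, that is, all states, inputs, estimates and controller variables, for small $\tau$ even with zeros on the imaginary axis.
\end{itemize}

\section{Inter-Event Time and Limits on Consensus}\label{Lower}
Let $S_i(r)=\int_0^rC_i{\rm e}^{A_is}B_i\,ds$ be the step response of agent $i$. For unit vectors $q$, define
\begin{align}
\rho_i(s,q)&=L_i\int_0^s\|S_i(r)^Tq\|\,dr,\label{rho}\\
F_{ij}(s,s')&=\max_{\|q\|=1}\big[\rho_i(s,q)+\rho_j(s',q)\big].\label{F}
\end{align}
Thus $F_{ij}(s,s')$ is the largest displacement of $y_i-y_j$ that the attacker can produce by varying $u_i^a$ for a time $s$ and $u_j^a$ for a time $s'$, at the permitted rates. The function $S_i(r)^Tq$ is analytic, with derivative $\Gamma_iq\ne0$ at zero. Hence $\rho_i$ and $F_{ij}$ are strictly increasing in their time arguments. The optimal errors will be
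\begin{align}
\epsilon^\star(\tau)&=\min_{\theta\in\mathbb R^N}\ \max_{i\sim j}F_{ij}\big(\tau,\langle\theta_i-\theta_j\rangle\big),\label{estar}\\
\epsilon^c(\tau)&=\max_{i\sim j}F_{ij}(\tau,\tau).\label{ec}
\end{align}
With $\Delta=\langle\theta_i-\theta_j\rangle$, the two orders of a pair contribute $\max\{F_{ij}(\tau,\Delta),F_{ji}(\tau,\tau-\Delta)\}$ to \eqref{estar}. This is continuous on $[0,\tau]$ and has equal values at the two ends. So the minimum is attained, and rescaling $\theta$ by $\tau$ shows that $\epsilon^\star$ is continuous in $\tau$.

We first show that the attacker can prevent a trigger from conveying information by silence. In a window $(T,T+W]$, the \emph{age} $\alpha_i(t)$ is the time since the last event of agent $i$ in $(T,t)$, or since $T$ if there is none. In a common scheme, every event counts for all agents.

\begin{lem}\label{force}
Fix a scheme with MIET $\tau$, a state $x(0)$, and $\gamma,W>0$ with $L_iW\le\bar u_i$ for all $i$. Let an admissible attack be given on $[0,T]$, with $u^a(T)=0$. It has a continuation whose ages $\alpha_i$ have the following property. For every $t\in(T,T+W]$ and $i\ne j$, some admissible continuation of the given attack, vanishing from $T+2W$ onward, yields
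\begin{equation}\label{forced}
\|y_i(t)-y_j(t)\|\ge F_{ij}(\alpha_i(t),\alpha_j(t))-\gamma.
\end{equation}
\end{lem}
\begin{proof}
\emph{A finite family of attacks.} Divide the window into equal cells of length at most $\delta$. Let $\beta$ be a smooth function with values in $[0,1]$ that vanishes near the cell ends and has $\int_T^{T+W}(1-\beta)\le\delta$. Let $\mathcal D$ be a finite symmetric $\delta$-net of the closed unit ball of $\mathbb R^p$, contained in that ball. Let $\mathcal U_i$ be the finite set of continuations with $\dot u_i^a=L_i\beta\omega_c$ on each cell $c$, where $\omega_c\in\mathcal D$. Extend them by $u_i^a(T+W+s)=u_i^a(T+W-s)$ for $0\le s\le W$, and then by zero. They are admissible because $L_iW\le\bar u_i$.

\emph{Forcing the earliest event.} We construct times $T=T_0<T_1<\cdots$ and nested nonempty sets $\mathcal U_i^n\subseteq\mathcal U_i$, starting from $\mathcal U_i^0=\mathcal U_i$, such that:
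\begin{enumerate}
\item[(a)] All attacks in $\mathcal U^n=\prod_i\mathcal U_i^n$ give the same log on $[0,T_n]$.
\item[(b)] $\mathcal U_i^n$ consists of all members of $\mathcal U_i$ with a certain restriction to $[0,\ell_i]$. Here $\ell_i$ is the last event of $i$ in $(T,T_n]$, or $T$ if there is none.
\end{enumerate}
If no attack in $\mathcal U^n$ causes an event in $(T_n,T+W]$, stop. Otherwise let $T_{n+1}$ be the earliest such event, which exists since $\mathcal U^n$ is finite. All attacks in $\mathcal U^n$ give the same log on $[0,T_{n+1})$. On this set, the action of authenticator $i$ at $T_{n+1}$ therefore depends on $u_i^a$ alone. If some member of $\mathcal U_i^n$ makes it fire, choose one, and keep exactly the members that agree with it on $[0,T_{n+1}]$. They all produce the same packet. If no member makes it fire, put $\mathcal U_i^{n+1}=\mathcal U_i^n$. For a common scheme, choose one attack in $\mathcal U^n$ that fires at $T_{n+1}$, and restrict every component in this way. Properties (a) and (b) persist, and the MIET makes the process stop. Take the ages from any attack in the last set.

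\emph{Two indistinguishable attacks.} Given $t$, let $n$ be the largest index with $T_n<t$. All attacks in $\mathcal U^n$ give the same log, and hence the same control, on $[0,t)$. Also, $\ell_i=t-\alpha_i(t)$. Let $q$ attain the maximum defining $F_{ij}(\alpha_i(t),\alpha_j(t))$. By (b), $\omega_c$ is free for agent $i$ on every cell contained in $[\ell_i,t]$. Choose it within $\delta$ of $\sgn(S_i(t-r_c)^Tq)$, where $r_c$ is the midpoint of the cell. Do the same for agent $j$ with $-q$, and complete these choices to an attack in $\mathcal U^n$. Reversing the signs of the chosen vectors gives a second attack in $\mathcal U^n$.

If two attacks on agent $i$ agree up to $\ell_i$, and their derivatives differ by $b(r)$ afterward, then their outputs under the same control differ by $\int_{\ell_i}^tS_i(t-r)b(r)\,dr$. Hence our two values of $q^T(y_i(t)-y_j(t))$ differ by at least $2F_{ij}(\alpha_i(t),\alpha_j(t))-O(\delta)$. The loss comes from the net, from $\beta$, from the variation of $S_i$ and $S_j$ within cells, and from at most two incomplete cells per agent. Its constant depends only on $W$, the agents and the rate bounds. For small $\delta$, one of the two attacks satisfies \eqref{forced}.
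\end{proof}

The resulting event times may be irregular. We next show that this does not help the defender. The argument adapts the cycle criterion for circular colorings \cite{goddyn} and its connection with alternating schedules \cite{yeh}.

\begin{lem}\label{sched}
Let $W=(N+3)\tau$. If the events of each agent in $(T,T+W]$ are at least $\tau$ apart, then
\[
\epsilon:=\sup_{T<t\le T+W}\ \max_{i\sim j}F_{ij}(\alpha_i(t),\alpha_j(t))\ge\epsilon^\star(\tau).
\]
\end{lem}
\begin{proof}
Take $T=0$. Call a pair $i\sim j$ \emph{critical} if $F_{ij}(\tau,\tau)>\epsilon$. This is a symmetric relation. The other pairs contribute at most $\epsilon$ to \eqref{estar} for every $\theta$, so we only need phases that suit the critical pairs.

The two ages of a critical pair are never both at least $\tau$. Applied at $t=\tau$, this shows that one of the two agents fires in $(0,\tau)$. Suppose that $j$ fires at $s\le W-\tau$. Then $\alpha_j(s+\tau)=\tau$, so $i$ fires at some $s'\in(s,s+\tau)$. By the MIET, neither agent has another event in $[s,s']$. The same holds with $i$ and $j$ exchanged. Their events therefore alternate strictly, with gaps below $\tau$, from before $\tau$ until after $W-\tau$.

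If $s'\ge\tau$, then $\alpha_i(s')\ge\tau$ and $\alpha_j(s')=s'-s$. Consequently,
\begin{equation}\label{aij}
s'-s\le a_{ij}:=\max\{a\ge0:F_{ij}(\tau,a)\le\epsilon\}<\tau.
\end{equation}
Let $t_i^0<t_i^1<\cdots$ be the events of $i$ in $[\tau,W]$. For a critical pair, $t_i^0$ and $t_j^0$ are distinct and smaller than $3\tau$. Put $\kappa_{ij}=0$ if $t_j^0<t_i^0$, and $\kappa_{ij}=1$ otherwise. Then $\kappa_{ij}+\kappa_{ji}=1$, and alternation gives
\begin{equation}\label{step}
0<t_i^{k+\kappa_{ij}}-t_j^k\le a_{ij}\quad\text{whenever }t_j^k\le W-\tau.
\end{equation}

Consider the system of difference constraints
\begin{equation}\label{diff}
\theta_i-\theta_j\le a_{ij}-\kappa_{ij}\tau,\qquad(i,j)\text{ critical}.
\end{equation}
Such a system is solvable if and only if its right-hand sides have a nonnegative sum along every simple cycle of arcs $j\to i$ \cite{cormen}. Take such a cycle through a node $l$. Start at $t_l^0$, and apply \eqref{step} along each of its at most $N$ arcs. This is allowed, because every step starts before $3\tau+(N-1)\tau=W-\tau$. We end at $t_l^k$, where $k=\sum\kappa_{ij}$. Hence
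\[
\tau\sum\kappa_{ij}\le t_l^k-t_l^0\le\sum a_{ij},
\]
and \eqref{diff} has a solution $\theta$.

The numbers $\Delta_{ij}=\theta_i-\theta_j+\kappa_{ij}\tau$ satisfy $\Delta_{ij}\le a_{ij}<\tau$ and $\Delta_{ij}+\Delta_{ji}=\tau$. They are therefore positive, and $\Delta_{ij}=\langle\theta_i-\theta_j\rangle$. By \eqref{aij}, $F_{ij}(\tau,\Delta_{ij})\le\epsilon$.
\end{proof}

\begin{thm}\label{lower}
Let $(N+3)L_i\tau\le\bar u_i$ for all $i$. For every individual scheme with MIET $\tau$ and every $x(0)$, some smooth admissible attack gives
\[
\limsup_{t\to\infty}\ \max_{i\sim j}\|y_i(t)-y_j(t)\|\ge\epsilon^\star(\tau).
\]
For common schemes, the same holds with $\epsilon^c(\tau)$, and it suffices that $2L_i\tau\le\bar u_i$ for all $i$.
\end{thm}
\begin{proof}
Let $W=(N+3)\tau$, and start with $u^a(0)=0$. Suppose that the attack is defined up to $T=2nW$ and vanishes there. By Lemmas~\ref{force} and~\ref{sched}, it extends to $T+2W$, vanishes there, and produces a disagreement of at least $\epsilon^\star-1/(n+1)$ at some time in $(T,T+W]$. Later extensions do not alter this, by causality. Each piece is smooth and vanishes near its ends, so induction gives the required attack.

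For a common scheme, take $W=2\tau$. All ages are equal. They reach $\tau$ at $T+\tau$ if there is no event in $(T,T+\tau)$, and at $s+\tau$ if there is one at $s$. This observation replaces Lemma~\ref{sched}.
\end{proof}

\begin{remark}
For any $\tau>0$, Theorem~\ref{lower} applies with $L_i$ reduced to $\min\{L_i,\bar u_i/((N+3)\tau)\}$, and gives a positive bound. At a fixed MIET, no choice of the gain $K$ or of any other parameter can make the error arbitrarily small.
\end{remark}

\section{Attack Estimation, Mitigation and Closed-Loop Performance}\label{Upper}
\subsection{Attack Estimation}
\begin{proof}[\textbf{Proof of Proposition~\ref{obsprop}}]
Let $\tilde\zeta=\zeta-\hat\zeta$. From \eqref{nf} and \eqref{obs},
\[
x-\hat x=\Pi^T\tilde\zeta,\quad\hat u^a=u^a+D\tilde\zeta,\quad\dot{\tilde\zeta}=Q\tilde\zeta-\nu.
\]
Thus $C\hat x=y$. The first identity in \eqref{hat} is verified by multiplying it by $C$ and by $\Pi$.

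For a regular agent, $\tilde\zeta={\rm e}^{Qt}\tilde\zeta(0)$ is bounded. Take $f=\dot u^a$ and $\nu'=DQ\tilde\zeta$. Either $\tilde\zeta(0)=0$ or $Q_0=0$, so $\nu'$ vanishes or decays exponentially.

Otherwise, \eqref{dead} gives $g=\dot u^a+DQ\tilde\zeta$. Since $\dot u^a$ lies in the ball onto which $g$ is projected, $(f-\dot u^a)^T(g-f)\ge0$. Therefore
\[
\tfrac12\tfrac{d}{dt}\|\tilde\zeta\|^2\le-(g-\dot u^a)^T(g-f)\le-\|g-f\|^2.
\]
So $\tilde\zeta$ is bounded and $g-f$ is square integrable. It follows that $\nu$ and $\nu'=g-f-D\nu$ are square integrable.
\end{proof}

Below, $o(1)$ denotes a term that tends to zero as $k\to\infty$ along a given execution, uniformly in $s\in[0,\tau]$ and in unit vectors $q$.

\begin{lem}\label{interval}
Under \eqref{ctrl}, every agent satisfies
\begin{align}
q^Te(t_k+s)&\le q^Tv_k(s)+\rho(s,q)+o(1),\label{int1}\\
q^Te(t_k)&\le\rho(\tau,q)+o(1).\label{int2}
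\end{align}
\end{lem}
\begin{proof}
The difference $\xi-\bar\xi$ vanishes at $t_k$. By \eqref{hat}--\eqref{ctrl}, its derivative is $A(\xi-\bar\xi)+B(\hat u^a-\hat u^a(t_k))+\Pi^T\nu$. Square integrability gives $\int_{t_k}^{t_{k+1}}(\|\nu\|+\|\nu'\|)\to0$. Variation of constants then yields
\[
e(t_k+s)=v_k(s)+\int_0^sS(s-r)f(t_k+r)\,dr+o(1).
\]
This implies \eqref{int1}, since $\|f\|\le L$. Taking $s=\tau$ on the preceding interval gives \eqref{int2}.
\end{proof}

\subsection{Attack Mitigation}
After an event, an agent must remove its known error at least as fast as new uncertainty builds up in itself and in a neighbor. Let $\theta$ attain the minimum in \eqref{estar}, or be any other vector of phases. Put $M=\max_i\max_{0\le r\le\tau}L_i\|S_i(r)\|$ and $\underline\rho=\min_i\min_{\|q\|=1}\rho_i(\tau,q)>0$. We use
\begin{equation}\label{path1}
\begin{gathered}
v_k(s)=(1-s/h)_+\,e(t_k),\\
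h=\min\Big\{\underline\rho/(2M),\ \min_{i\sim j}\langle\theta_i-\theta_j\rangle\Big\}.
\end{gathered}
\end{equation}
Since $\underline\rho\le M\tau$, we have $0<h\le\tau/2$.

\begin{thm}\label{upper}
For any $\tau>0$ and any phases, the design \eqref{times}, \eqref{obs}, \eqref{ref}, \eqref{ctrl}, \eqref{path1} guarantees
\[
J\le\max_{i\sim j}F_{ij}\big(\tau,\langle\theta_i-\theta_j\rangle\big).
\]
All signals are bounded if no agent has a zero on the imaginary axis.
\end{thm}
\begin{proof}
Fix $i\sim j$. Let $s_i,s_j\in[0,\tau)$ be the times since their latest events, and put
\[
\Psi_l=(1-s_l/h)_+\rho_l(\tau,q)+\rho_l(s_l,q),\qquad l\in\{i,j\}.
\]
Apply Lemma~\ref{interval} with $q$ to agent $i$ and with $-q$ to agent $j$. Since $C_iz_i-C_jz_j\to0$, we get $q^T(y_i-y_j)\le\Psi_i+\Psi_j+o(1)$. Note that $\rho_l(\cdot,q)$ is $M$-Lipschitz on $[0,\tau]$ and that $\rho_l(\tau,q)/h\ge2M$. In particular $\Psi_l\le\rho_l(\tau,q)$, which settles the case $\theta_i=\theta_j$.

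For distinct phases, name the agents so that $i$ fired last. Then $s_j=s_i+\Delta$, where $\Delta=\langle\theta_i-\theta_j\rangle\ge h$. If $s_i\le h$, then
\begin{align*}
\Psi_i+\Psi_j&\le\rho_i(\tau,q)-2Ms_i+Ms_i+\rho_j(\Delta,q)+Ms_i\\
&\le F_{ij}(\tau,\Delta).
\end{align*}
If $s_i>h$, then $s_i<\tau-\Delta=\langle\theta_j-\theta_i\rangle$ gives
\[
\Psi_i+\Psi_j\le\rho_i(\tau-\Delta,q)+\rho_j(\tau,q)\le F_{ji}(\tau,\tau-\Delta).
\]
Maximizing over $q$ proves the bound.

The signals $e$ and $z$ are bounded, and hence so is $y$. If $Q$ is Hurwitz, then $\zeta$ and $x$ are bounded, and so are $\hat x$ and $\hat u^a$ by Proposition~\ref{obsprop}. Finally, $\bar\xi$ solves a linear equation with the bounded input $\dot v_k$, and is reset to a bounded value in every period. Thus $\bar\xi$ and $u$ are bounded.
\end{proof}

A zero on the imaginary axis can turn a small persistent error $e$ into a growing internal state $\psi=\Pi_0\xi$. We counter this with a bounded passive feedback, in the spirit of \cite{liu}. It is confined to the margin $\rho(\tau,q)-\rho(s,q)$ that the attacker has not yet been able to use. Let $\sigma=s/\tau$ and $\mu(\sigma)=\min\{4\sigma,\frac25(1-\sigma^2)\}$, and set
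\begin{equation}\label{path2}
\begin{gathered}
v_k(s)=(1-10\sigma)_+\,e(t_k)-L\tau^2\mu(\sigma)\Gamma n_k,\\
n_k=\sgn\big(\Gamma E_0^T\psi(t_k)\big),
\end{gathered}
\end{equation}
with $n_k=0$ if $Q_0$ is absent.

\begin{thm}\label{bounded}
There is $\tau_0>0$, depending only on the agents' matrices, such that for $\tau<\tau_0$ and any phases, the design with \eqref{path2} in place of \eqref{path1} keeps all signals bounded and guarantees $J\le\epsilon^c(\tau)$.
\end{thm}
\begin{proof}
Consider one agent. Since $S(r)=r\Gamma+O(r^2)$ and $\Gamma\succ0$, we can choose $\tau_0\le1$ so that
\begin{equation}\label{near}
0.9r\|\Gamma q\|\le\|S(r)^Tq\|\le1.1r\|\Gamma q\|,\quad0\le r\le\tau_0.
\end{equation}
With $G=L\tau^2\|\Gamma q\|$, this gives $\rho(s,q)\le0.55\sigma^2G$ and $\rho(\tau,q)-\rho(s,q)\ge0.45(1-\sigma^2)G$. By Lemma~\ref{interval},
\begin{multline}\label{env}
q^Te(t_k+s)\le(1-10\sigma)_+\rho(\tau,q)+\rho(s,q)\\
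-L\tau^2\mu(\sigma)q^T\Gamma n_k+o(1).
\end{multline}
The term containing $n_k$ is at most $\mu(\sigma)G$. For $\sigma\le0.1$, we have $-4.5\sigma+0.55\sigma^2+4\sigma\le0$. For $\sigma\ge0.1$, we have $\mu(\sigma)\le0.45(1-\sigma^2)$. In both cases $q^Te\le\rho(\tau,q)+o(1)$. This proves $J\le\epsilon^c$, and shows that $\|e\|\le L\tau^2\|\Gamma\|$ eventually.

If $E_0^T\psi(t_k)\ne0$, take $q=\sgn(E_0^T\psi(t_k))$ in \eqref{env}, so that $q^T\Gamma n_k=\|\Gamma q\|$. Since $\mu(\sigma)\ge\frac25(1-\sigma^2)-(\frac25-4\sigma)_+$, we have $\int_0^1\mu\ge\frac4{15}-\frac1{50}$. Moreover,
\[
\tfrac{0.55}{20}+\tfrac{0.55}{3}-\big(\tfrac4{15}-\tfrac1{50}\big)<-\tfrac1{30}.
\]
Integration of \eqref{env} therefore gives
\begin{multline}\label{drift}
\int_0^\tau\psi(t_k)^TE_0\,e(t_k+s)\,ds\\
\le-\frac{L\tau^3}{30}\|\Gamma E_0^T\psi(t_k)\|+o(1)\|\psi(t_k)\|,
\end{multline}
which also holds if $E_0^T\psi(t_k)=0$.

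By \eqref{nf} and \eqref{hat}, $\dot\psi=Q_0\psi+E_0e+\Pi_0\Pi^T\nu$. Consider a block of $n=\lceil1/\tau\rceil$ periods starting at $t_k$, whose length lies in $[1,2]$. Put $\phi=\psi(t_k)$. On the block, $\|\psi(t_k+r)-{\rm e}^{Q_0r}\phi\|\le b$ for a constant $b$ independent of $k$. Within one period, $\psi$ thus varies by at most $\|Q_0\|\tau\|\phi\|+2b$. As $Q_0$ is skew, $\frac12\frac{d}{dt}\|\psi\|^2=\psi^T(E_0e+\Pi_0\Pi^T\nu)$. Freeze $\psi$ at the start of each period and use \eqref{drift}. For large $k$,
\begin{multline*}
\tfrac12\|\psi(t_{k+n})\|^2-\tfrac12\|\phi\|^2\le-\frac{L\tau^3}{30}\sum_{l=0}^{n-1}\|\Gamma E_0^T{\rm e}^{Q_0l\tau}\phi\|\\
+\big(c_1L\tau^3+o(1)\big)\|\phi\|+b',
\end{multline*}
where $c_1=2\|Q_0\|\|E_0\|\|\Gamma\|$ and $b'$ is independent of $k$.

By observability, $\int_0^1\|\Gamma E_0^T{\rm e}^{Q_0r}\phi\|\,dr\ge c_2\|\phi\|$ for some $c_2>0$. Comparison with this integral shows that $\tau$ times the sum above is at least $(c_2-c_1\tau)\|\phi\|$. Reduce $\tau_0$ so that $62c_1\tau_0\le c_2$. The right-hand side is then at most
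\[
-\big(c_2L\tau^2/60-o(1)\big)\|\phi\|+b',
\]
which is negative when $k$ and $\|\phi\|$ are large. Since $\|\psi\|$ grows by at most $b$ within a block, $\psi$ is bounded. Hence $\Pi_0x$ is bounded. The Hurwitz part of $\zeta$ and the remaining signals are treated as in Theorem~\ref{upper}. Finally, take the smallest $\tau_0$ over the agents.
\end{proof}

\begin{remark}
The design preserves the nominal motion of the network. If $z(0)=\hat x(0)=x(0)$, then $\xi$, $\hat u^a$ and $v_k$ vanish until an attack starts, and \eqref{ctrl} is the usual passivity-based consensus law. The defense terms switch on when a packet shows a deviation, so no separate detection test is needed.
\end{remark}

\subsection{Optimal Closed-Loop Consensus Error}
\begin{thm}\label{main}
Consider the passive agents \eqref{agent} under (A1)--(A3) and Assumption~\ref{att}, and schemes with MIET $\tau$.
\begin{enumerate}
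\item[(i)] If $(N+3)L_i\tau\le\bar u_i$ for all $i$, the minimum of $J$ over individual schemes is $\epsilon^\star(\tau)$. It is attained by a distributed scheme that does not know $x(0)$, and whose signals are bounded if no agent has a zero on the imaginary axis.
\item[(ii)] If $2L_i\tau\le\bar u_i$ for all $i$, the minimum over common schemes is $\epsilon^c(\tau)$. It is attained without knowledge of $x(0)$, and with bounded signals if there is no such zero or if $\tau<\tau_0$.
\item[(iii)] We have $\frac12\epsilon^c\le\epsilon^\star<\epsilon^c$. As $\tau\to0$,
\[
\epsilon^c=\frac{\tau^2}{2}\max_{\substack{i\sim j\\ \|q\|=1}}\big(L_i\|\Gamma_iq\|+L_j\|\Gamma_jq\|\big)+O(\tau^3).
\]
\item[(iv)] If the agents and the rate bounds are identical, so that $F_{ij}=F$, and the underlying graph has circular chromatic number $\chi_c$, then
\begin{align*}
\epsilon^\star&=F\big(\tau,(1-1/\chi_c)\tau\big)\\
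&=\tfrac12L\|CB\|\tau^2\big[1+(1-1/\chi_c)^2\big]+O(\tau^3).
\end{align*}
\end{enumerate}
\end{thm}
\begin{proof}
For (i), combine Theorem~\ref{lower} with Theorem~\ref{upper}, using phases that are computed offline to minimize \eqref{estar}. With equal phases, our designs are common schemes, so Theorems~\ref{lower}--\ref{bounded} give (ii).

For (iii), note that $F_{ij}(\tau,\tau)\le F_{ij}(\tau,0)+F_{ji}(\tau,0)\le2\epsilon^\star$ whenever $i\sim j$. Pairwise distinct phases and strict monotonicity give $\epsilon^\star<\epsilon^c$. The expansion follows from $\rho_i(s,q)=\frac12L_is^2\|\Gamma_iq\|+O(s^3)$.

For (iv), the larger of $\langle\theta_i-\theta_j\rangle$ and $\langle\theta_j-\theta_i\rangle$ equals $\tau$ minus the distance between the two phases on a circle of circumference $\tau$. Minimizing \eqref{estar} thus amounts to maximizing the least such distance over the edges. By Definition~\ref{circ}, this maximum is $\tau/\chi_c$.
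\end{proof}

In \cite{source}, a packet holds only the current output. This restriction leaves the infima unchanged for regular agents, because event times can carry information \cite{kofman,khojasteh}. The construction relies on exact time stamps.

\begin{cor}\label{plain}
Let all agents be regular. Under the respective hypotheses of Theorem~\ref{main}(i) and (ii), $\epsilon^\star(\tau)$ and $\epsilon^c(\tau)$ are also the infima of $J$ over schemes whose packets are plain output samples. The statements on bounded signals hold for the approximating schemes.
\end{cor}
\begin{proof}
The lower bounds are unaffected. For small $\eta>0$, take our design with period $\tau+\eta$. Form each packet at $t_k-\eta$, and round its entries to multiples of $\eta$. Fix an injection $\iota$ of the countable set of rounded packets into $[0,\eta)$. The authenticator sends a plain sample at time $t_k-\eta+\iota(\text{packet})$, so its events are more than $\tau$ apart.

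The controller reads the rounded packet from the event time. It then integrates the agent model up to $t_k$, with the known control and a frozen attack estimate. By \eqref{hat}, it obtains $\hat x(t_k)$ and $\hat u^a(t_k)$ up to $O(\eta)+o(1)$. It uses these values in \eqref{ctrl} and in $v_k$.

In the proof of Lemma~\ref{interval}, the initial value and the input of $\xi-\bar\xi$ change by $O(\eta)+o(1)$, and so does $v_k(0)$. The constants do not depend on $h$ or $k$. Thus $o(1)$ becomes $O(\eta)+o(1)$ in the proofs of Theorems~\ref{upper} and~\ref{bounded}. The error in $n_k$ only enlarges $b'$, because $w^T\sgn(w')\ge\|w\|-2\|w-w'\|$. For small $\eta$, boundedness therefore persists, and $J$ is at most $\epsilon^\star(\tau+\eta)+O(\eta)$ or $\epsilon^c(\tau+\eta)+O(\eta)$, respectively. Let $\eta\to0$.
\end{proof}

\section{Examples}\label{Ex}
The values below are computed from Theorem~\ref{main}, under its conditions on $\tau$.

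\subsection{Identical Integrators}
For $\dot y_i=u_i+u_i^a$, we have $\rho(s,q)=Ls^2/2$, and the expansion in Theorem~\ref{main}(iv) has no remainder. A common trigger gives $\epsilon^c=L\tau^2$ on every graph. Individual triggers give $\epsilon^\star=\frac58L\tau^2$ on bipartite graphs, and $\frac12[1+(1-1/N)^2]L\tau^2$ on complete graphs. Further, $\epsilon^\star\le\frac{13}{18}L\tau^2$ if and only if $\chi_c\le3$, that is, if and only if the graph is $3$-colorable. Since that problem is NP-complete \cite{garey}, computing the optimal error is NP-hard. In contrast, Theorem~\ref{upper} guarantees an error of at most $\epsilon^c$ for any phases.

\subsection{Integrators with Unequal Attack Rates}
For two integrators with $L_1=8$ and $L_2=5$, put $\langle\theta_1-\theta_2\rangle=\lambda\tau$. Then \eqref{estar} minimizes $\frac12\tau^2\max\{8+5\lambda^2,\,5+8(1-\lambda)^2\}$. The two terms meet at $\lambda=1/3$. Hence $\epsilon^\star=\frac{77}{18}\tau^2$, against $\epsilon^c=\frac{13}2\tau^2$, and evenly spaced phases are not optimal.

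\subsection{Passive Agents with Imaginary Poles}
Take the five oscillators with transfer function $s/(s^2+1)$ from \cite[Section~V-C]{source}. Their digraph is not balanced. Its underlying graph has the edges $12$, $23$, $34$, $41$, $35$ and $45$. It contains a triangle, and the phases $\theta=(0,1,0,1,2)\tau/3$ show that $\chi_c=3$. Here $S(r)=\sin r$, so for $\tau\le\pi$,
\[
\epsilon^\star=L\big(2-\cos\tau-\cos\tfrac{2\tau}3\big),\qquad\epsilon^c=2L(1-\cos\tau).
\]
The sinusoids used in \cite{source} have amplitude at most $\bar u=20$ and rate at most $L=200\pi$. For these bounds and $\tau=3$~ms, we get $\epsilon^\star\approx4.08\times10^{-3}$ and $\epsilon^c\approx5.65\times10^{-3}$. The oscillators have a zero at the origin, so we have proved boundedness of all signals only for the second value. Theorem~\ref{bounded} applies with $\tau_0=3/4$, since $Q_0=0$ and \eqref{near} holds on that range.

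\section{Conclusions}\label{Concl}
For linear passive agents under actuator attacks of bounded amplitude and rate, we found the least consensus error that deterministic event-triggered authentication can guarantee when $(N+3)L_i\tau\le\bar u_i$. It is attained by periodic authentication with suitable phases. For identical agents and rate bounds, it depends on the network only through the circular chromatic number.

One gap remains for individual triggers and agents with zeros on the imaginary axis. If bounded internal signals are also required, our results for small $\tau$ place the optimum in $[\epsilon^\star,\epsilon^c]\subseteq[\epsilon^\star,2\epsilon^\star]$, but do not determine it. The optimum for long inter-event times and the effect of sensor noise are also open.

\end{document}
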